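# A SHORT PROOF OF THE STABILITY OF GENERALIZED $f$-PROJECTION OPERATORS WITH AN APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Huang proved that, for a continuous convex function $f$ on a reflexive and strictly convex Banach space, generalized $f$-projections converge weakly when the sets Mosco-converge and the projected functionals converge in norm. They also proved strong convergence when the space has the property (h). We obtain both statements, under the same hypotheses, from a single passage to the limit, with no a priori estimate for the projections and no subgradient. As an application, we give a short proof of their theorem on the lower semicontinuity of the solution mapping of a parametric set-valued variational inequality at an isolated solution of nonzero index, under their continuity, compactness and finite dimensional range assumptions.

*2020 Mathematics Subject Classification*: 49J40, 47J20.

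*Key words and phrases*: Generalized $f$-projection operator, Mosco-convergence, Set-valued variational inequality, Lower semicontinuity.

## 1. Introduction

In what follows, $B$ is a real reflexive and strictly convex Banach space, $B^*$ is its dual, $f:B\to\mathbb R$ is convex and continuous, and $\rho>0$ is fixed. Put
$$G(\varphi,x)=\|x\|^2-2\langle\varphi,x\rangle+\|\varphi\|^2+2\rho f(x),\qquad \varphi\in B^*,\ x\in B.$$
The generalized $f$-projection $\pi_K^f\varphi$ is the minimizer of $G(\varphi,\cdot)$ over a nonempty closed convex set $K\subset B$.

For $f=0$ this operator is due to Alber [1], and the term $f$ was added by Wu and Huang [15]. The behavior of projections under the set convergence of Mosco [10] was studied by Tsukada [12] for metric projections, and by Ibaraki, Kimura and Takahashi [5] for generalized projections. Related results for proximal mappings are found in Attouch [2, Theorem 3.26] and in Butnariu, Resmerita and Sabach [3]. Wang and Huang [14, Theorems 3.1 and 3.2] established the weak and strong stability of $\pi^f_K\varphi$ with respect to $(K,\varphi)$. Stability of $\pi_K^f$ is also the subject of [7], which we have not been able to consult.

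The proof in [14] follows the customary order, which is also that of [5]. A coercivity estimate first shows that the projections are bounded. A limit argument then identifies their weak limit. A second limit argument, which in [14] uses a subgradient of $f$, yields convergence of the norms.

These stability results are useful for parametric variational inequalities. Building on Robinson [11], Kien et al. [6] and the degree constructed in [13], Wang and Huang used them to prove a lower semicontinuity theorem for the solution mapping [14, Theorem 4.1].

The purpose of this paper is to replace the three stages above by one. We move from a recovery sequence towards the projections and stop if we reach a fixed sphere, so that the resulting points are bounded by construction. One inequality gives both their weak limit and the limit of their norms. The latter limit shows that the sphere is eventually not reached.

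The ingredients are not new. Cutting a segment at a sphere is a classical convexity device; Hjort and Pollard [4, Lemma 2], for example, use it to locate minimizers in finite dimensions. Deducing convergence of the terms of a sum from their lower semicontinuity is standard in variational convergence (see [2]). Our contribution is the way the two are combined.

Section 2 collects the definitions and standard facts. Section 3 proves the stability theorem, and Section 4 treats the application.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $B(x,r)$ for an open ball. We use freely that bounded sequences in $B$ have weakly convergent subsequences, and that continuous convex functions are weakly lower semicontinuous.

**Definition 2.1.** The space $B$ has the *property (h)* if $x_n\to x$ whenever $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$.

**Definition 2.2.** Sets $K_n\subset B$ *Mosco-converge* to $K_0$ if

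- (M1) $z_n\in K_n$ and $z_n\rightharpoonup z$ imply $z\in K_0$;
- (M2) every point of $K_0$ is the strong limit of points $y_n\in K_n$, defined for large $n$.

This is the form used in [14]. Usually (M1) is also required along subsequences. That will be automatic here, since Mosco-convergence is assumed along every sequence of parameters with the given limit.

Part (i) of the next lemma is the well-known fact that $\pi_K^f$ is well defined. Parts (ii) and (iii), and everything after them in this section, are needed only in Section 4.

**Lemma 2.1.** *Let $K\subset B$ be nonempty, closed and convex, and let $\varphi\in B^*$.*

(i) *$G(\varphi,\cdot)$ has exactly one minimizer on $K$.*

(ii) *If $D$ is a closed ball meeting $K$ and $\pi^f_{K\cap D}\varphi\in\operatorname{int}D$, then $\pi^f_{K\cap D}\varphi=\pi_K^f\varphi$.*

(iii) *If $B$ is smooth, with normalized duality mapping $J$, then $x=\pi_K^f\varphi$ satisfies*
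$$\langle Jx-\varphi,y-x\rangle+\rho f(y)-\rho f(x)\ge0,\qquad\forall\,y\in K.\tag{2.1}$$

*Proof.* (i) Choose $\delta>0$ such that $f(x)\ge f(0)-1$ for $\|x\|\le\delta$. By convexity, $f(x)\ge f(0)-\|x\|/\delta$ for $\|x\|\ge\delta$. Thus $G(\varphi,\cdot)$ is coercive and weakly lower semicontinuous, so it attains its minimum on the weakly closed set $K$. The minimizer is unique because $\|\cdot\|^2$ is strictly convex.

(ii) A local minimizer of a convex function on a convex set is a global minimizer.

(iii) For $y\in K$ and $0<t\le1$, the minimality of $x$ and the convexity of $f$ give
$$0\le\frac{\|x+t(y-x)\|^2-\|x\|^2}{2t}-\langle\varphi,y-x\rangle+\rho f(y)-\rho f(x).$$
As $t\downarrow0$, the quotient tends to $\langle Jx,y-x\rangle$. ∎

We shall use Michael's selection theorem [9]: a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

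We also use two properties of the Leray–Schauder degree (see [8]). Let $\Omega\subset B$ be bounded and open, and let $H:[0,1]\times\overline\Omega\to B$ be continuous with relatively compact range. If no $H(t,\cdot)$ has a fixed point on $\partial\Omega$, then $d(I-H(t,\cdot),\Omega,0)$ does not depend on $t$. If this degree is nonzero, then each $H(t,\cdot)$ has a fixed point in $\Omega$.

Finally, we recall the index that occurs in the hypotheses of the application. Let $B$ be smooth with the property (h), let $\rho=1$, and let $C\subset B$ be nonempty, closed and convex. Let $T_0:C\to2^{B^*}$ have nonempty compact convex values and be *compact*, that is, upper semicontinuous with relatively compact images of bounded sets. Consider the problem of finding $x\in C$ and $\varphi\in T_0(x)$ that satisfy (2.1) with $K=C$.

The degree of this problem on a bounded open set $\Omega$ with no solution on $\partial\Omega$ is defined in [13]. It is the common value of $d(I-\pi_C^fT_\epsilon,\Omega,0)$ for continuous $\epsilon$-approximate selections $T_\epsilon$ of $T_0$, with $\epsilon$ small. The *index* $i(J-T_0+N_C^f,x_0,0)$ of an isolated solution $x_0$ is this degree on small neighborhoods of $x_0$. An exact selection is $\epsilon$-approximate for every $\epsilon$. So, by definition, if $\tau_0:B\to B^*$ is a compact mapping with $\tau_0(x)\in T_0(x)$ on $C$, then
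$$i(J-T_0+N_C^f,x_0,0)=d(I-\pi_C^f\tau_0,B(x_0,r),0)\quad\text{for all small }r>0.\tag{2.2}$$

## 3. Stability of Generalized $f$-Projection Operators

**Theorem 3.1.** *Let $B$ be a reflexive and strictly convex Banach space, $f:B\to\mathbb R$ a continuous convex function, $\Lambda$ a metric space and $\lambda_0\in\Lambda$. Let $K:\Lambda\to2^B$ have nonempty closed convex values, and suppose that $K(\lambda_n)$ Mosco-converges to $K(\lambda_0)$ whenever $\lambda_n\to\lambda_0$. Given $u_n^*\to u_0^*$ in $B^*$ and $\lambda_n\to\lambda_0$, put*
$$x_n=\pi^f_{K(\lambda_n)}u_n^*,\qquad x_0=\pi^f_{K(\lambda_0)}u_0^*.$$
*Then $x_n\rightharpoonup x_0$ and $\|x_n\|\to\|x_0\|$. In particular, $x_n\to x_0$ if $B$ has the property (h).*

*Proof.* The hypotheses pass to every subsequence, so it suffices to obtain the two limits along some subsequence.

By (M2), choose $y_n\in K(\lambda_n)$ with $y_n\to x_0$, and fix $R>\sup_n\|y_n\|$. Let $z_n$ be the last point of the segment from $y_n$ to $x_n$ that has norm at most $R$. Thus $z_n=x_n$ whenever $\|z_n\|<R$. Since $G(u_n^*,x_n)\le G(u_n^*,y_n)$, convexity gives
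$$z_n\in K(\lambda_n),\qquad G(u_n^*,z_n)\le G(u_n^*,y_n).\tag{3.1}$$

Along a subsequence, $z_n\rightharpoonup z$ and $\|z_n\|\to\ell\ge\|z\|$, and $z\in K(\lambda_0)$ by (M1). We have $\langle u_n^*,z_n\rangle\to\langle u_0^*,z\rangle$, $\liminf f(z_n)\ge f(z)$ and $G(u_n^*,y_n)\to G(u_0^*,x_0)$. Hence (3.1) yields
$$\big[G(u_0^*,z)-G(u_0^*,x_0)\big]+\big[\ell^2-\|z\|^2\big]\le0.\tag{3.2}$$
Both brackets are nonnegative, so both vanish. The first gives $z=x_0$, by uniqueness of the minimizer, and the second then gives $\ell=\|x_0\|<R$. Therefore $z_n=x_n$ for all large $n$ in the subsequence, along which $x_n\rightharpoonup x_0$ and $\|x_n\|\to\|x_0\|$. ∎

**Remark 3.1.** Theorem 3.1 contains Theorems 3.1 and 3.2 of [14]. In the numbering of that paper, the proof above dispenses with the uniform coercivity estimate (3.2), the convergence of the minimum values (3.5), and the subgradient computation (3.6)–(3.9). It applies (M2) at the single point $x_0$. The only property of $\pi_K^f$ that it uses is its definition as the unique minimizer.

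**Remark 3.2.** The function may vary as well. Let $f_n,f_0$ be continuous and convex on $B$. Suppose that $f_n(y_n)\to f_0(y)$ whenever $y_n\to y$, and that $\liminf_k f_{n_k}(z_k)\ge f_0(z)$ whenever $n_k\uparrow\infty$ and $z_k\rightharpoonup z$. Then the same proof applies to $x_n=\pi^{f_n}_{K(\lambda_n)}u_n^*$, $n\ge0$. No lower bound for $f_n$ that is uniform in $n$ has to be established first.

## 4. An Application

In this section $B$ is reflexive, strictly convex and smooth, $B$ has the property (h), and $\rho=1$. Let $M$ and $\Lambda$ be metric spaces, let $T:M\times B\to2^{B^*}$ and $K:\Lambda\to2^B$, and put $F(\mu,x)=Jx-T(\mu,x)$. Denote by $S(\mu,\lambda)$ the set of $x\in K(\lambda)$ for which some $x^*\in F(\mu,x)$ satisfies
$$\langle x^*,y-x\rangle+f(y)-f(x)\ge0,\qquad\forall\,y\in K(\lambda).\tag{4.1}$$
The following is Theorem 4.1 of [14].

**Theorem 4.1.** *Let $f:B\to\mathbb R$ be convex and continuous, and let $x_0$ be an isolated point of $S(\mu_0,\lambda_0)$. Let $X_0$, $M_0$, $\Lambda_0$ be neighborhoods of $x_0$, $\mu_0$, $\lambda_0$, and let $K$ have nonempty closed convex values on $\Lambda_0$. Let $D=\overline{B(x_0,r_1)}\subset X_0$, where $r_1>0$, and put $C(\lambda)=K(\lambda)\cap D$. Suppose that*

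(i) *$T$ is lower semicontinuous with nonempty closed convex values on $M_0\times X_0$, and $T(\mu_0,\cdot)$ is compact with compact convex values on $X_0$;*

(ii) *$C(\lambda_n)$ Mosco-converges to $C(\lambda)$ whenever $\lambda_n\to\lambda$ within a fixed ball $B(\lambda_0,\beta_1)\subset\Lambda_0$;*

(iii) *the range of $\pi^f_{K(\cdot)}(T(\cdot,\cdot))$ on $\Lambda_0\times M_0\times X_0$ lies in a finite dimensional subspace $Y$, and $i(F(\mu_0,\cdot)+N^f_{C(\lambda_0)},x_0,0)\ne0$.*

*Then, for suitable neighborhoods $M_1$ of $\mu_0$ and $\Lambda_1$ of $\lambda_0$ and a bounded open neighborhood $Q_0$ of $x_0$, the mapping $\hat S(\mu,\lambda)=S(\mu,\lambda)\cap Q_0$ has the following properties:*

(a) *$\hat S$ has nonempty values on $M_1\times\Lambda_1$, and $\hat S(\mu_0,\lambda_0)=\{x_0\}$;*

(b) *$\hat S$ is lower semicontinuous at $(\mu_0,\lambda_0)$.*

The index in (iii) makes sense. Indeed, the left side of (4.1) is convex in $y$ and vanishes at $y=x$, so the problems on $K(\lambda_0)$ and $C(\lambda_0)$ have the same solutions in $\operatorname{int}D$.

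*Proof.* Write $p=(\mu,\lambda)$ and $p_0=(\mu_0,\lambda_0)$. Since $x_0\in C(\lambda_0)$, condition (ii) and (M2) show that $C(\lambda)\neq\emptyset$ for $\lambda$ near $\lambda_0$. Michael's theorem gives a continuous selection $\tau$ of $T$ on $M_0\times X_0$. By Theorem 3.1,
$$P_p(x)=\pi^f_{C(\lambda)}\tau(\mu,x)$$
is jointly continuous in $(p,x)$ for $p$ near $p_0$ and $x\in D$.

By (i), $\tau(\mu_0,\cdot)$ is compact on $D$. Extend it from $D$ to $B$ by radial retraction. Then (2.2) and (iii) give
$$d(I-P_{p_0},B(x_0,r),0)\ne0\quad\text{for all small }r>0.\tag{4.2}$$
Thus $P_{p_0}$ has fixed points arbitrarily close to $x_0$, and so $P_{p_0}(x_0)=x_0$.

By continuity, there are a neighborhood $W$ of $p_0$ and $r_0\in(0,r_1)$ such that $P_p(x)\in\operatorname{int}D$ for $p\in W$ and $x\in\overline{Q_0}$, where $Q_0=B(x_0,r_0)$. Take $r_0$ so small that (4.2) holds for $r\le r_0$ and $S(p_0)\cap\overline{Q_0}=\{x_0\}$. Lemma 2.1(ii) gives
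$$P_p(x)=\pi^f_{K(\lambda)}\tau(\mu,x),\qquad p\in W,\ x\in\overline{Q_0}.\tag{4.3}$$
Hence these points lie in the compact convex set $Y\cap D$. Moreover, by Lemma 2.1(iii), every fixed point of $P_p$ in $\overline{Q_0}$ belongs to $S(p)$.

Fix $r\in(0,r_0]$. We claim that, for all $p$ near $p_0$, none of the mappings $(1-t)P_{p_0}+tP_p$, $0\le t\le1$, has a fixed point on $\partial B(x_0,r)$. Otherwise there are $p_n\to p_0$, $t_n\in[0,1]$ and $w_n\in\partial B(x_0,r)$ with
$$w_n=(1-t_n)P_{p_0}(w_n)+t_nP_{p_n}(w_n)\in Y\cap D.$$
A subsequence of $\{w_n\}$ converges to some $w\in\partial B(x_0,r)$, and joint continuity gives $w=P_{p_0}(w)$. This contradicts $S(p_0)\cap\overline{Q_0}=\{x_0\}$.

By (4.2) and homotopy invariance, there is therefore a neighborhood $W_r\subset W$ of $p_0$ such that $P_p$ has a fixed point in $B(x_0,r)$ for every $p\in W_r$. Consequently,
$$S(p)\cap B(x_0,r)\ne\emptyset,\qquad\forall\,p\in W_r.$$
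Taking $r=r_0$ and $M_1\times\Lambda_1\subset W_{r_0}$ proves (a). Since $\hat S(p_0)=\{x_0\}$ and $r$ can be arbitrarily small, (b) follows. ∎

**Remark 4.1.** The continuous selection and the linear homotopy are those of [14], where the homotopy technique is credited to Robinson [11]. The proof above needs no reduction to the Brouwer degree and no finite coverings, and it treats (a) and (b) together. The identity (4.3) justifies the passage between the projections onto $C(\lambda)$ and $K(\lambda)$, which is left implicit in [14].
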